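# A short proof that row sufficient matrices belong to L

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Cottle and Verma proved that the class **RSU** of row sufficient matrices is contained in Eaves' class **L**, and they characterized **RSU** in terms of **L**, $\mathbf{E_0}$ and $\mathbf{Q_0}$. We give shorter, self-contained proofs. The inclusion follows from one application of Motzkin's theorem of the alternative, with no use of the class $\mathbf{Q_0}$, of property (T), or of pivoting. The converse parts of all three characterizations follow from one minimal-support argument. In the third characterization, a condition on submatrices of order two must be imposed on every principal pivotal transform. An example shows that imposing it on the matrix alone is not enough.

*AMS classification:* 90C33, 15A39

*Keywords:* Linear complementarity problem; Row sufficiency; L-matrices; Theorems of the alternative

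## 1. Introduction

The row sufficient matrices of Cottle, Pang and Venkateswaran [6] and the **L**-matrices of Eaves [8] are two classes for which every feasible linear complementarity problem has a solution. Adler, Cottle and Verma showed in [1] that sufficient matrices belong to **L**. In [2] they extended this to the proper inclusion $\mathbf{RSU}\subset\mathbf L$ and obtained three characterizations. In the notation of Section 2, these are

$$\mathbf{RSU}=\mathbf L^{\mathbf{cf}}=(\mathbf{E_0}\cap\mathbf{Q_0})^{\mathbf s}=\big(((\mathbf{Q_0^+})^{\mathbf{sf}})_{[2]}\big)^{\mathbf f}.$$

The last superscript $\mathbf f$ is not printed in [2], but it is needed (Remark 4.2).

The proof of the inclusion in [2], the only one we know of, has three stages. It places **RSU** in $\mathbf{P_0}\cap\mathbf{Q_0}$. It then applies the characterization of that class by Aganagić and Cottle [3] to a family of sign-changed matrices, which may be exponentially large. Finally, it averages the resulting vectors by means of Gordan's theorem. The converse statements rely on two theorems of Cottle and Guu [4], on the inclusion $\mathbf L\subseteq\mathbf{Q_0}$ from [8], on a result of Murthy and Parthasarathy [13], and again on [3].

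We replace the three stages by one system of linear inequalities. This system relaxes the conditions that define **L** just enough to be solvable for every $\mathbf{P_0}$-matrix, and row sufficiency then shows that nothing was lost in the relaxation. For the converses we prove one sign criterion and check it in each of the three classes.

Apart from the elementary algebra of pivoting, the proofs of $\mathbf{RSU}\subset\mathbf L$ and $\mathbf{RSU}=\mathbf L^{\mathbf{cf}}$ quote only Motzkin's theorem. The other two characterizations also use the existence theorem and the optimality conditions of quadratic programming. The auxiliary facts are essentially known, and we credit them as they appear. We prove them as well, so that the whole argument is on view.

## 2. Notation and terminology

All matrices and vectors are real. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $(q,M)$ asks for $z$ such that

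$$z\ge0,\qquad q+Mz\ge0,\qquad z^{\mathrm T}(q+Mz)=0.$$

The problem is *feasible* if the two inequalities can be satisfied. We write $\mathrm{SOL}_+(0,M)$ for the set of nonzero solutions of $(0,M)$, $\sigma(z)$ for the support of $z$, and $e_i$ for the $i$th unit vector. A *sign change* of $M$ is a matrix $SMS$, where $S$ is diagonal with diagonal entries $\pm1$.

We use Motzkin's theorem [12, Chapter 2] in the following form. If $F$ has at least one row and the system $Fx>0$, $Gx\ge0$, $Hx=0$ has no solution, then

$$F^{\mathrm T}p+G^{\mathrm T}r+H^{\mathrm T}t=0\quad\text{for some } 0\ne p\ge0,\ r\ge0\text{ and }t.$$

### 2.1. Principal transformations

Let $M_{\alpha\alpha}$ be nonsingular, where $\alpha=\emptyset$ is allowed. For a pair $(x,w)$, let $(\bar x,\bar w)$ be the result of exchanging $x_i$ with $w_i$ for all $i\in\alpha$. The *principal pivotal transform* $\wp_\alpha(M)$, or *transform* for short, is the matrix determined by

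$$w=Mx\iff \bar w=\wp_\alpha(M)\bar x.$$

We recall three standard properties; see [5, Section 2.3].

* A transform of a transform of $M$ is a transform of $M$, and $\wp_\alpha(SMS)=S\wp_\alpha(M)S$.
* The exchange turns $w=q+Mx$ into $\bar w=\bar q+\wp_\alpha(M)\bar x$, where $q\mapsto\bar q$ is a bijection.
* The same exchange, applied to a pair $(y,v)$, gives

$$v=-M^{\mathrm T}y\iff\bar v=-\wp_\alpha(M)^{\mathrm T}\bar y.\tag{1}$$

To see (1), note that its left side says that $y^{\mathrm T}w+v^{\mathrm T}x=0$ whenever $w=Mx$. This bilinear expression is unchanged by the two exchanges.

### 2.2. Classes of matrices

We say that $M$ *reverses* $x$ if $x\neq0$ and $x_i(Mx)_i<0$ for every $i\in\sigma(x)$.

* $M\in\mathbf{RSU}$ if the products $y_i(M^{\mathrm T}y)_i$ all vanish whenever they are all nonpositive.
* $M\in\mathbf{SU}$ if both $M$ and $M^{\mathrm T}$ belong to **RSU**.
* $M\in\mathbf{E_0}$ if $M$ reverses no nonnegative vector.
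* $M\in\mathbf{E_1}$ if for every $z\in\mathrm{SOL}_+(0,M)$ there is a $y$ with

$$0\ne y\ge0,\qquad M^{\mathrm T}y\le0,\qquad\sigma(y)\subseteq\sigma(z),\qquad\sigma(M^{\mathrm T}y)\subseteq\sigma(Mz).\tag{2}$$

* $\mathbf L=\mathbf{E_0}\cap\mathbf{E_1}$.
* $M\in\mathbf{Q_0}$ if every feasible problem $(q,M)$ has a solution.
* $M\in\mathbf{Q_0^+}$ if $M\in\mathbf{Q_0}$ and the diagonal of $M$ is nonnegative.

Eaves' definition of $\mathbf{E_1}$ asks for nonnegative diagonal matrices $\Lambda,\Omega$ with $\Omega z\ne0$ and $(\Lambda M+M^{\mathrm T}\Omega)z=0$. Condition (2) is the same requirement, written with $y=\Omega z$ and $-M^{\mathrm T}y=\Lambda Mz$. Testing with unit vectors shows that $\mathbf{E_0}$-matrices have nonnegative diagonals.

### 2.3. Structural properties of classes of matrices

We adopt the notation of [2]. For a class $\mathbf Y$, a matrix $M$ belongs to

* $\mathbf Y^{\mathbf s}$ if all its sign changes belong to $\mathbf Y$;
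* $\mathbf Y^{\mathbf c}$ if all its principal submatrices belong to $\mathbf Y$;
* $\mathbf Y^{\mathbf f}$ if all its transforms belong to $\mathbf Y$;
* $\mathbf Y^{\mathbf r}$ if $M$ and $M^{\mathrm T}$ belong to $\mathbf Y$;
* $\mathbf Y_{[2]}$ if all its principal submatrices of order $\min\{2,n\}$ belong to $\mathbf Y$.

Superscripts are applied from left to right. A class is *sign-change invariant*, *complete* or *full* if it is unchanged by $\mathbf s$, $\mathbf c$ or $\mathbf f$, respectively.

The class **RSU** has all three properties. For the first, replace $y$ by $Sy$. For the second, extend $y$ by zeros. For the third, use (1) and note that exchanges preserve the products $y_iv_i$. Exchanges also preserve nonnegativity and complementarity, so $\mathbf{Q_0}$ is full. Since pivoting commutes with sign changes, $\mathbf{Q_0^s}$ is full too.

## 3. Preliminary results on classes of matrices

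A matrix belongs to $\mathbf{E_0^s}$ exactly when it reverses no vector at all. By a theorem of Fiedler and Pták [9], this is the class $\mathbf{P_0}$ of matrices with nonnegative principal minors. We need only the following classical description of it.

**Proposition 3.1.** *A matrix $M$ belongs to $\mathbf{E_0^s}$ if and only if $M+D$ is nonsingular for every positive diagonal matrix $D$. Consequently $\mathbf{E_0^s}$ is full and contains* **RSU**.

**Proof.** A nonzero null vector of $M+D$ is reversed by $M$. Conversely, let $x$ be a reversed vector of largest support. If $x_k=0\ne(Mx)_k$, then $x-\varepsilon(Mx)_ke_k$ is reversed for small $\varepsilon>0$ and has larger support. Hence $(Mx)_k=0$ whenever $x_k=0$, and so $Mx=-Dx$ for some positive diagonal $D$.

An exchange turns $w=-Dx$ into an equation of the same form, with $d_i$ replaced by $1/d_i$ for $i\in\alpha$. This proves fullness. Finally, if $M\in\mathbf{RSU}$ and $(M+D)^{\mathrm T}y=0$, then $y_i(M^{\mathrm T}y)_i=-d_iy_i^2$ for all $i$, so $y=0$. □

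The next result and its proof come from [6]. It is not used until Section 4.2.

**Proposition 3.2.** $\mathbf{RSU}\subseteq\mathbf{Q_0}$.

**Proof.** Let $M\in\mathbf{RSU}$ and let $(q,M)$ be feasible. A quadratic function that is bounded below on a nonempty polyhedron attains its minimum there [10]. So let $x$ minimize $x^{\mathrm T}(q+Mx)$ over the feasible set, and put $w=q+Mx$. The Karush–Kuhn–Tucker conditions give $u\ge0$ such that $r=w+M^{\mathrm T}(x-u)\ge0$ and $x_ir_i=u_iw_i=0$ for all $i$. With $y=x-u$,

$$y_i(M^{\mathrm T}y)_i=(x_i-u_i)(r_i-w_i)=-x_iw_i-u_ir_i\le0 .$$

Row sufficiency gives $x_iw_i=0$ for all $i$. □

All our converse statements come from one condition on a square matrix $A$:

$$\text{for all } i,j:\qquad a_{jj}\ge0,\quad\text{and}\quad a_{jj}=0\ne a_{ji}\ \Longrightarrow\ a_{ij}a_{ji}<0.\tag{C}$$

This condition is invariant under sign changes. The following proposition is a form of the criterion of Cottle and Guu [4]; see also [14]. E.-Nagy and Végh [7, Lemma 4.1] use a minimal-counterexample argument of the same kind to show that $\mathbf P_*$-matrices are row sufficient.

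**Proposition 3.3.** *If every transform of $M$ satisfies* (C)*, then $M\in\mathbf{RSU}$.*

**Proof.** Call $(A,y)$ a *violation* if $A$ is a transform of $M$ and, with $v=-A^{\mathrm T}y$, the products $y_kv_k$ are nonnegative and not all zero. Suppose that violations exist. Call one *minimal* if $\sigma=\sigma(y)$ has the least possible size.

We claim that in a minimal violation, $v_j\ne0$ for all $j\in\sigma$. Suppose that $j\in\sigma$ and $v_j=0$. If $a_{ji}=0$ for all $i\in\sigma$, replace $y_j$ by zero, which does not affect $v_\sigma$. Otherwise (C) provides a nonsingular block $A_{\tau\tau}$ with $\tau=\{j\}$ or $\tau=\{i,j\}\subseteq\sigma$. In that case pivot on this block, using (1), so that $\bar y_j=v_j=0$. Either way the products are unchanged and the new support lies in $\sigma\setminus\{j\}$. This contradicts minimality and proves the claim.

Fix a minimal violation. After a common sign change of $M$ and $A$, we may assume that $y_\sigma>0$, and hence $v_\sigma>0$. Since the diagonal of $A$ is nonnegative, $\sigma$ contains two distinct indices $i,j$. We may label them so that $a_{ji}\ge0$ or $a_{jj}>0$: if both fail, then (C) gives $a_{ij}>0$, and we interchange $i$ and $j$.

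Now vary $y_j$ alone, downward if $a_{ji}\ge0$ and upward otherwise. Then $y_i$ is constant and $v_i$ does not decrease. In the first case $y_j$ eventually reaches zero. In the second case $v_j$ does, because $a_{jj}>0$. Stop as soon as one of the numbers $y_k,v_k$ with $k\in\sigma$ vanishes. We still have a violation, since $y_iv_i>0$. Either its support is smaller, or it is minimal and contradicts the claim. □

## 4. The characterizations of RSU

### 4.1. First characterization: $\mathbf{RSU}=\mathbf L^{\mathbf{cf}}$

We begin with the main inclusion. Using a theorem of the alternative to turn the absence of sign reversal into solvability is a classical device, going back to Gale and Nikaido [11]. The point here is the choice of the system.

**Theorem 4.1.** $\mathbf{RSU}\subset\mathbf L$, *and the inclusion is proper.*

**Proof.** Let $M\in\mathbf{RSU}$. By Proposition 3.1, $M$ reverses no vector, so $M\in\mathbf{E_0}$.

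Let $z\in\mathrm{SOL}_+(0,M)$ and $w=Mz$. The sets $\alpha=\sigma(z)\ne\emptyset$ and $\delta=\sigma(w)$ are disjoint. Let $\gamma$ consist of the remaining indices. The system

$$(Mx)_\alpha<0,\quad(Mx)_\delta>0,\qquad x_\alpha\ge0,\quad x_\delta\le0,\qquad(Mx)_\gamma=-x_\gamma$$

has no solution, because $M$ would reverse any solution. Motzkin's theorem therefore gives $0\ne(p_\alpha,p_\delta)\ge0$, $(r_\alpha,r_\delta)\ge0$ and $t$ such that, for all $x$,

$$-p_\alpha^{\mathrm T}(Mx)_\alpha+p_\delta^{\mathrm T}(Mx)_\delta+r_\alpha^{\mathrm T}x_\alpha-r_\delta^{\mathrm T}x_\delta+t^{\mathrm T}(x+Mx)_\gamma=0 .$$

Put $(y_\alpha,y_\delta,y_\gamma)=(p_\alpha,-p_\delta,-t)$ and $u=M^{\mathrm T}y$. The identity says that $(u_\alpha,u_\delta,u_\gamma)=(r_\alpha,-r_\delta,t)$. Thus

$$y\ne0,\qquad y_\alpha,u_\alpha\ge0,\qquad y_\delta,u_\delta\le0,\qquad u_\gamma=-y_\gamma.\tag{3}$$

It follows that

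$$0\le z_\alpha^{\mathrm T}u_\alpha=z^{\mathrm T}M^{\mathrm T}y=w_\delta^{\mathrm T}y_\delta\le0,$$

so $u_\alpha=0$ and $y_\delta=0$. The product $y_iu_i$ is therefore zero for $i\in\alpha\cup\delta$, and it equals $-y_i^2$ for $i\in\gamma$. Row sufficiency forces $y_\gamma=u_\gamma=0$. Hence $y$ satisfies (2), and $M\in\mathbf{E_1}$.

For properness, take the matrix $\left[\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right]$. It is positive, so it lies in $\mathbf{E_0}$ and its homogeneous problem has only the zero solution. Thus it lies in **L**. The vector $(1,-1)$ shows that it is not row sufficient. □

**Remark 4.1.** Every vector satisfying (2) also satisfies (3). The proof shows that this relaxation is solvable whenever $M$ reverses no vector, and that it is exact when $M$ is row sufficient. The equation $u_\gamma=-y_\gamma$ handles all the degenerate indices at once. It replaces the enumeration of sign changes on $\gamma$, and the subsequent averaging, in [2, Lemma 4.1].

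**Theorem 4.2.** $\mathbf{RSU}=\mathbf L^{\mathbf{cf}}=(\mathbf L_{[2]})^{\mathbf f}$.

**Proof.** Since **RSU** is complete and full, Theorem 4.1 gives $\mathbf{RSU}\subseteq\mathbf L^{\mathbf{cf}}\subseteq(\mathbf L_{[2]})^{\mathbf f}$. By Proposition 3.3, it remains to show that every $A\in\mathbf L_{[2]}$ satisfies (C). The diagonal of $A$ is nonnegative. So if (C) fails, then $A$ has a principal submatrix which, with its indices in the order $j,i$, has the form

$$N=\begin{bmatrix}0&b\\c&a\end{bmatrix},\qquad a\ge0,\quad b\ne0,\quad bc\ge0.\tag{4}$$

If $c<0$, then $b<0$ and $N$ reverses $(t,1)$ for large $t$, so $N\notin\mathbf{E_0}$.

If $c\ge0$, then $e_1\in\mathrm{SOL}_+(0,N)$, and a vector $y$ as in (2) must be a positive multiple of $e_1$. Since $N^{\mathrm T}e_1=(0,b)$ and $Ne_1=(0,c)$, condition (2) requires $b<0<c$. This contradicts $bc\ge0$, so $N\notin\mathbf{E_1}$.

In both cases $N\notin\mathbf L$, a contradiction. □

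### 4.2. Second characterization: $\mathbf{RSU}=(\mathbf{E_0}\cap\mathbf{Q_0})^{\mathbf s}$

The remaining characterizations share a simple obstruction to membership in $\mathbf{Q_0}$. For $\mathbf{P_0}$-matrices it is the one-index case of the necessity of property (T) in [3]. For nonnegative matrices it is in [13].

**Lemma 4.1.** *Let $A\in\mathbf{E_0}$. If $Ae_j\ge0$, $a_{jj}=0$ and $a_{ji}>0$ for some $i,j$, then $A\notin\mathbf{Q_0}$.*

**Proof.** Put $q_j=-1$, and take the other entries of $q$ positive and so large that $e_i/a_{ji}$ is feasible for $(q,A)$. Suppose that $x$ solves this problem, and put $x'=x-x_je_j\ge0$. Then $(Ax')_j=(Ax)_j\ge1$, so $x'\ne0$. For $k\in\sigma(x')$, complementarity gives $(Ax')_k\le(Ax)_k=-q_k<0$. Thus $A$ reverses $x'$, contrary to $A\in\mathbf{E_0}$. □

**Theorem 4.3.** $\mathbf{RSU}=(\mathbf{E_0}\cap\mathbf{Q_0})^{\mathbf s}$.

**Proof.** The class on the right equals $\mathbf{E_0^s}\cap\mathbf{Q_0^s}$. It contains **RSU** by Propositions 3.1 and 3.2 and sign-change invariance. It is full by Proposition 3.1 and Section 2.3. By Proposition 3.3, it suffices to verify (C) for each of its members $A$.

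The diagonal of $A$ is nonnegative. Suppose that $a_{jj}=0\ne a_{ji}$ and $a_{ij}a_{ji}\ge0$. Choose signs $s_j=1$ and $s_i=\operatorname{sign}a_{ji}$, and choose the remaining signs so that $s_ka_{kj}\ge0$. With $S=\operatorname{diag}(s)$, column $j$ of $SAS$ is nonnegative, its $(j,j)$ entry is zero, and its $(j,i)$ entry is positive. Since $SAS\in\mathbf{E_0}\cap\mathbf{Q_0}$, this contradicts Lemma 4.1. □

### 4.3. Third characterization: $\mathbf{RSU}=(((\mathbf{Q_0^+})^{\mathbf{sf}})_{[2]})^{\mathbf f}$

**Theorem 4.4.** $\mathbf{RSU}=(\mathbf{Q_0^+})^{\mathbf{csf}}=\big(((\mathbf{Q_0^+})^{\mathbf{sf}})_{[2]}\big)^{\mathbf f}=\big(((\mathbf{Q_0^+})^{\mathbf s})_{[2]}\big)^{\mathbf f}$.

**Proof.** Propositions 3.1 and 3.2 give $\mathbf{RSU}\subseteq\mathbf{Q_0^+}$. Being complete, sign-change invariant and full, **RSU** lies in each of the three classes on the right. The last of these contains the other two. By Proposition 3.3, it suffices to verify (C) for $A\in((\mathbf{Q_0^+})^{\mathbf s})_{[2]}$.

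The diagonal of $A$ is nonnegative, so a failure of (C) gives a submatrix $N$ as in (4). A sign change of $N$ makes $b>0$ and $c\ge0$. The resulting matrix is nonnegative and hence in $\mathbf{E_0}$. By Lemma 4.1 it is not in $\mathbf{Q_0}$, a contradiction. □

**Remark 4.2.** Theorem 4.8 of [2] is printed as $\mathbf{RSU}=((\mathbf{Q_0^+})^{\mathbf{sf}})_{[2]}$. If the subscript refers only to submatrices of the given matrix, this equality fails. Consider

$$M=\begin{bmatrix}1&-2&0\\0&1&-2\\-2&0&1\end{bmatrix}.$$

Each principal submatrix of order two has quadratic form $(x_1-x_2)^2$. It is therefore row sufficient and lies in $(\mathbf{Q_0^+})^{\mathbf{sf}}$. But $M^{\mathrm T}y=-y$ for $y=(1,1,1)$, so $M\notin\mathbf{RSU}$.

The proof in [2] appeals to the Cottle–Guu criterion, which concerns all transforms. The intended statement is thus evidently the one in Theorem 4.4. That theorem also covers the class $(\mathbf{Q_0^+})^{\mathbf{csf}}$ of [2, Corollary 4.5].

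## 5. Conclusions

The inclusion $\mathbf{RSU}\subset\mathbf L$ comes down to the solvability and exactness of the single system (3). The converse parts of the three characterizations come down to the sign condition (C). Since $\mathbf{SU}=\mathbf{RSU}^{\mathbf r}$, Theorems 4.2–4.4 also give the descriptions of sufficient matrices in [2], with the third read as in Remark 4.2:

$$\mathbf{SU}=\mathbf L^{\mathbf{cfr}}=(\mathbf{E_0}\cap\mathbf{Q_0})^{\mathbf{sr}}=\big(((\mathbf{Q_0^+})^{\mathbf{sf}})_{[2]}\big)^{\mathbf{fr}}.$$
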